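Claude

*Autonomous unpublished manuscript*

UDC 519.85

# Near-optimal number of communication rounds for two-point gradient-free federated methods in high-dimensional non-smooth stochastic saddle-point problems

**Abstract.** We study non-smooth stochastic saddle-point problems on a product of two Euclidean balls of radius $R$ in $\mathbb R^d$, with convex–concave $M$-Lipschitz realizations. The problem is solved by $B$ identical machines in $N$ communication rounds. In a round, each machine makes $K$ adaptive calls to an oracle that evaluates a fresh realization at two points of the doubled feasible set. Let $\rho=MR/\varepsilon$ exceed an absolute constant, and let $d\ge C\rho^{10}\ln^2(3NKB)$. We prove that, up to logarithmic factors,
$$N\asymp 1+\rho^2\min\Big\{1,\frac dK\Big\}+\frac{d\rho^2}{KB}$$
rounds are necessary and sufficient for expected duality gap $\varepsilon$. The new part is the lower bound, which holds for all randomized algorithms. Thus no method substantially improves on the better of minibatching and using a single machine. When $d$ and $B$ are sufficiently large polynomials in $\rho$ and $K\asymp d\ln^3 d$, saddle-point problems need nearly $\rho^2$ rounds, while convex minimization needs only $O(\rho)$.

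**Keywords:** gradient-free methods, federated learning, saddle-point problems, lower bounds.

## 1. Introduction

This paper concerns the stochastic saddle-point problem
$$\min_{\|x\|\le R}\ \max_{\|y\|\le R}\ f(x,y):=\mathbb E_\xi f(x,y,\xi),\qquad x,y\in\mathbb R^d. \tag{1}$$
The realizations are convex–concave and $M$-Lipschitz, and only their values can be observed. We write $\rho=MR/\varepsilon$, where $\varepsilon$ is the required duality gap.

Our starting point is the work of Alashqar, Gasnikov, Dvinskikh and Lobanov [1], which brought non-smooth gradient-free problems into the federated architecture. There $B$ machines make $K$ local oracle calls before each of $N$ communications. Methods are judged by the number of calls, the number of rounds and the admissible adversarial noise. For (1), two methods are proposed in [1]. One spends a whole round on a single minibatch, and the other uses just one machine. From practical experience with minimization, the authors expect that local steps and parallel machines can also be combined with provable benefit. They give no lower bound on the number of rounds.

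For smooth convex minimization with stochastic gradients, Woodworth, Bullins, Shamir and Srebro [2] showed that one of these two strategies is always nearly optimal. Gradient-oracle lower bounds are also known for smooth distributed saddle-point problems [7, 8]. Bounds of this kind cannot settle our question. With subgradients, one machine solves (1) in $O(\rho^2)$ steps, whereas with values it needs order $d\rho^2$ calls [3]. Recent lower bounds for exact values [9, 10] count calls and not rounds, and [11] studies regret in federated bandit problems. As far as we know, nothing has excluded solving (1) in one round with $K\approx\rho^2$ and $B\approx d$.

We show that in high dimension, for every $K\le d$, about $\rho^2$ rounds are needed, even with polynomially many machines. For $K\ge d$, about $d\rho^2/K$ rounds are needed, which one machine achieves alone. This hardness cannot be inherited from minimization, because minimization is provably easier in this architecture (Proposition 1).

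The difficulty is that a machine learns hidden directions gradually. In Nemirovski's chain [4], a small correlation with one direction exposes the next direction at full strength, and such a correlation costs far fewer than $d$ values. We construct a convex–concave chain in which each direction is exposed only in proportion to the progress already made near it. The correlations that one machine can reach then halve from link to link, so a round reveals only logarithmically many links.

## 2. Main contribution and structure

- We prove a lower bound on the number of rounds for (1) with a stochastic two-point oracle, for $d\ge C\rho^{10}\ln^2(3NKB)$ (Theorem 1). Local computation, randomization and message length are unrestricted. Every realization of the hard problem is convex–concave and $M$-Lipschitz.
- Standard methods match the bound up to logarithms (Theorem 2). Consequently, in these dimensions, any speed-up over one machine beyond logarithmic factors costs nearly $\rho^2$ rounds (Corollary 1).
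- We obtain a nearly quadratic separation in rounds between non-smooth saddle-point problems and non-smooth minimization (Corollary 2). On one machine both have complexity $d\rho^2$.

Section 3 gives the ingredients of the hard problem. Section 4 describes the architecture, and Subsection 4.2 states the main results. The lemmas of Section 3 are proved in Section 5, and the theorems in the appendices.

## 3. The staircase construction

### 3.1. Notation and assumptions

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $B_2^d(r)$ for the Euclidean ball. The orthogonal projector onto a subspace $\mathcal L$ is $P_{\mathcal L}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put $z=(x,y)$, $Q=B_2^d(R)\times B_2^d(R)$ and
$$\operatorname{gap}(\hat x,\hat y)=\max_{\|y\|\le R}f(\hat x,y)-\min_{\|x\|\le R}f(x,\hat y).$$

**Assumption 1** (realizations). For every $\xi$, the function $f(\cdot,\xi)$ is convex in $x$, concave in $y$ and $M$-Lipschitz on $2Q$. It is integrable in $\xi$.

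**Assumption 2** (two-point oracle). Given $z_1,z_2\in2Q$, the oracle draws an independent $\xi$ and returns $f_\delta(z_a,\xi)=f(z_a,\xi)+\delta(z_a)$ for $a=1,2$. The adversarial noise satisfies $|\delta|\le\Delta$.

In the construction we fix integers $k\ge2$ and $m$ with $\tau:=2^{-m}\le1/(100k)$. Let $\operatorname{cl}(t)$ be the projection of $t\in\mathbb R$ onto $[-\tau,\tau]$, and put
$$s(t)=t-\operatorname{cl}(t),\qquad u(t)=(-\tau-t)_+ .$$

### 3.2. The staircase function

Let $n=k+1/\tau$. Extend a vector $h=(h_0,\dots,h_k)$ by the constants $h_{k+l}=l\tau$ for $1\le l\le1/\tau$, so that $h_n=1$. Define
$$A_0=\max\Big\{h_0,\ \max_{0\le l\le n}h_l-2\Big\},\qquad A_j=\max\{A_0,h_1,\dots,h_j\}.$$
Then $-1\le A_0\le\dots\le A_n\le A_0+2$. Define $A'_j$ in the same way from a second vector $h'$. The two sequences determine a staircase in the plane,
$$S=\bigcup_{1\le l\le j\le n}[A_{l-1},A_l)\times[A'_{j-1},A'_j).$$
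Our function is the area of this staircase outside a small square, plus correction terms:
$$\Phi(h,h')=\operatorname{area}\big(S\setminus[-\tau,\tau)^2\big)+\Gamma(h)-\Gamma(h'),$$
$$\Gamma=2A_0+2A_n+2\tau D,\qquad D=\sum_{l=1}^ku(h_l)+\max\{A_0,-\tau\}+\max\{A_0,\tau\}.$$
The area of $S$ is a bilinear chain, as in smooth lower bounds [13]. Applying it to running maxima makes the Lipschitz constant independent of $k$.

Let $2\le j\le k$ and $\mu\in\{\tau,2\tau,\dots,1\}$. We call $h$ **$(j,\mu)$-quiet** if
$$|h_l|\le\max\{\mu,h_0\}\quad\text{for all } j-1\le l\le k.$$

**Lemma 1.**

(a) $\Phi$ is convex in $h$ and non-decreasing in $h_0$. It is concave in $h'$ and non-increasing in $h'_0$. It is $9$-Lipschitz in each argument for the norm $\|\cdot\|_\infty$.

(b) Let $h,h',g,g'$ be $(j,\mu)$-quiet, with $h_l=g_l$ and $h'_l=g'_l$ for $l\ne j$. Then
$$|\Phi(h,h')-\Phi(g,g')|\le4\mu\big(|h_j-g_j|+|h'_j-g'_j|\big).$$

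(c) Let $h,h',g,g'$ be $(j,\tau)$-quiet, with $h_l=g_l$ and $h'_l=g'_l$ for $l<j$. If their coordinates $j,\dots,k$ all lie in $[-\tau,\tau]$, then $\Phi(h,h')=\Phi(g,g')$.

(d) If $h^*_0\le-1$ and $h^*_1,\dots,h^*_k\in[-3,-1]$, then for all $h,h'$
$$\Phi(h,h^*)-\Phi(h^*,h')\ge0.8+h'_k .$$

See Subsection 5.1 for the proof.

### 3.3. The wall

The coordinates $h_1,\dots,h_k$ will be inner products with hidden vectors. A machine could amplify a weak correlation by querying a long vector, and the coordinate $h_0$ prevents this. The idea of such a wall is due to Bubeck, Jiang, Lee, Li and Sidford [6]. We need a version that is differentiable in the hidden vectors. For a matrix $V$ with columns $v_1,\dots,v_k\in\mathbb R^d$, put
$$W(x)=\Big(1+(1+\tau)\|x\|^2-\sum_{l=1}^ks(\langle v_l,x\rangle)^2\Big)^{1/2}.$$

**Lemma 2.** Let $\|V\|^2\le1+\tau/2$.

(a) $W$ is convex and $2$-Lipschitz, and $W\ge1$.

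(b) If $\|V^\top V-I\|\le\tau/2$, then $x^*=-2\sum_lv_l$ satisfies $\|x^*\|\le3\sqrt k$, $W(x^*)\le2$ and $\langle v_l,x^*\rangle\in[-3,-1]$ for all $l$.

(c) Let $0\le i<k$, let $\Pi$ project onto $\operatorname{span}(v_1,\dots,v_i)$, and write $x^\perp=x-\Pi x$. Let $x_1,x_2\in B_2^d(6\sqrt k)$, and let $\mathcal L$ be a subspace containing $x_1^\perp,x_2^\perp$. Suppose that
$$\|\Pi v_l\|\le\frac{\theta_l}{6\sqrt k},\quad\|P_{\mathcal L}v_l\|\le\theta_l\quad(l>i),\qquad\sum_{l>i}\theta_l^2\le\frac14 .$$
Let $j>i$, and let $\nabla_j$ denote the gradient with respect to $v_j^\perp$. Then for $a=1,2$
$$|\langle v_j,x_a\rangle|\le2\theta_jW(x_a),\qquad\|\nabla_jW(x_a)\|\le6\sqrt k,$$
$$\|\nabla_jW(x_2)-\nabla_jW(x_1)\|\le14\theta_j\|x_2-x_1\|.$$

See Subsection 5.2 for the proof.

### 3.4. Learning a direction from noisy values

The last ingredient bounds correlation by Fisher information. It uses the integration by parts behind the van Trees inequality [14].

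**Lemma 3.** Let $v\sim\mathcal N(0,I/d)$ in a Euclidean space of any dimension. A learner observes $Y_t=\chi_t(v)+\eta_t$ for $t=1,\dots,t_0$, with independent standard Gaussian $\eta_t$. Each function $\chi_t$ is chosen measurably from earlier observations and independent randomness. It is $\ell_t$-Lipschitz, where $\ell_t$ is non-random. The learner then outputs $w$ with $\|w\|\le1$. For every even $q\ge2$,
$$\big(\mathbb E\langle v,w\rangle^q\big)^{1/q}\le\sqrt q\,\Big(\frac1{\sqrt d}+\frac1d\Big(\sum_t\ell_t^2\Big)^{1/2}\Big).$$

See Subsection 5.3 for the proof.

## 4. Federated learning

An **$(N,K,B)$-algorithm** runs on $B$ machines for $N$ rounds. In a round each machine makes $K$ oracle calls. A call may depend on a shared random seed, on all answers from earlier rounds, and on that machine's earlier answers in the current round. The output $\hat z\in Q$ may depend on the seed and on all answers. All these dependences are arbitrary Borel maps.

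The algorithm has **accuracy $\varepsilon$** if $\mathbb E\operatorname{gap}(\hat z)\le\varepsilon$ for every problem satisfying Assumptions 1 and 2. We put
$$T=NKB,\qquad\Lambda=\ln(3T),\qquad\rho=MR/\varepsilon .$$

### 4.1. Known bounds

Table 1 compares the bounds for high-dimensional problems. The new lower bound exceeds the known depth bound by a factor of about $\min\{K,d\}$.

*Table 1. Number of rounds for problem (1), with constants and logarithms omitted.*

| Bound | Rounds | Reference |
|---|---|---|
| Lower, from the number of calls | $d\rho^2/(KB)$ | [3] |
| Lower, from the sequential depth | $\rho^2/K$ | [4, 5] |
| Upper, minibatch | $\rho^2+d\rho^2/(KB)$ | standard, Theorem 2 |
| Upper, single machine | $1+d\rho^2/K$ | [1], Theorem 2 |
| **Lower** | $\rho^2\min\{1,d/K\}$ | **Theorem 1** |

### 4.2. Near-optimal zeroth-order algorithms

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $\rho\ge C$ and $d\ge C\rho^{10}\Lambda^2$. If an $(N,K,B)$-algorithm has accuracy $\varepsilon$, even only for $\Delta=0$, then
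$$N\ge c\,\frac{\rho^2}{\ln\rho}\,\min\Big\{1,\frac d{K\Lambda}\Big\}\qquad\text{and}\qquad T\ge c\,d\rho^2 .$$

The proof is in Appendix B. The bound on $T$ is essentially that of [3], and we include a short proof for our class. The matching upper bound is a standard application of [12, 18].

**Theorem 2.** Let $\rho\ge1$ and $\Delta\le c\varepsilon^2/(\sqrt d\,MR)$. In every dimension, projected descent–ascent with $l_2$-randomization has accuracy $\varepsilon$

- in its minibatch form, with $N=O\big(\rho^2+d\rho^2/(KB)\big)$;
- in its single-machine form, with $N=O\big(1+d\rho^2/K\big)$.

The proof is in Appendix A. Under the hypotheses of Theorem 1, the better of these two methods is optimal in $N$ up to a factor $O(\Lambda\ln\rho)$. It also tolerates the noise level considered in [1].

One machine needs time of order $d\rho^2$, and an $(N,K,B)$-algorithm takes time $NK$. Separating the two cases of the minimum in Theorem 1 gives the price of a speed-up.

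**Corollary 1.** Under the hypotheses of Theorem 1, either $NK\ge c\,d\rho^2/(\Lambda\ln\rho)$ or $N\ge c\rho^2/\ln\rho$.

For comparison we record a bound for minimization. It is a short combination of local-entropy smoothing [16], the sampler of Gopi, Lee and Liu [15], and Lan's accelerated method [17]. The proof is in Appendix C.

**Proposition 1.** Let each $f(\cdot,\xi)$ be convex and $M$-Lipschitz on $B_2^d(2R)$. Let $\Delta=0$, $\rho\ge2$ and $d\ge C\rho^2$. Then $f$ can be minimized over $B_2^d(R)$ to expected error $\varepsilon$ with $N=O(\rho)$, $B=O(\rho)$ and $K=O(d\ln^3d)$.

**Corollary 2.** Let $\rho\to\infty$. Let $d\ge\rho^{11}$ and $B\ge C\rho$ be bounded by a fixed polynomial in $\rho$, and let $K=\lceil Cd\ln^3d\rceil$ and $\Delta=0$. Then convex minimization takes $O(\rho)$ rounds, while problem (1) takes $\Omega(\rho^2/\ln^5\rho)$ rounds.

Indeed, if $N\le\rho^2$, then $\Lambda=O(\ln\rho)$ and Theorem 1 applies.

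**Remark 1.** Theorem 2 of [1] lists $N=K=1$ for Minibatch SMP. Its proof controls only the second term of $\max\{LR^2/N,\ \sigma R/\sqrt{BKN}\}$, and that value of $N$ is already incompatible with [4]. In the dimensions of Theorem 1, for $K=1$ and $B\ge d$, the correct order is $\rho^2$ up to logarithms.

## 5. Proofs of the lemmas

### 5.1. Proof of Lemma 1

**(a)** Call a function of $h$ *good* if it is convex and non-decreasing in $h_0$. Each $A_j$ is good, and so is $D$. Put $U=\sum_{l=1}^ku(h_l)$. We have
$$s(t)=(t-\tau)_+-u(t),\qquad u(A_j)=\min\{u(A_0),u(h_1),\dots,u(h_j)\},$$
and $u(h_l)=0$ for $l>k$. Hence, for $0\le j\le n$,
$$s(A_j)+U+\max\{A_0,-\tau\}=(A_j-\tau)_++\max\Big\{U+A_0,\ \max_{1\le l\le j}\big[U-u(h_l)+\max\{A_0,-\tau\}\big]\Big\}.$$
The right side is good. Also $\operatorname{cl}(t)+\max\{t,\tau\}=\max\{t,-\tau\}+\tau$. Therefore
$$s(A_j)+D\quad\text{and}\quad s(A_j)+\operatorname{cl}(A_0)+D\quad\text{are good.}\tag{2}$$

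Fix $h'$, and put $p_j=A'_j-A'_{j-1}$ and $\tilde p_j=\operatorname{cl}(A'_j)-\operatorname{cl}(A'_{j-1})$. Then $0\le\tilde p_j\le p_j$, $\sum p_j\le2$ and $\sum\tilde p_j\le2\tau$. The rows of $S$ are $[A_0,A_j)\times[A'_{j-1},A'_j)$, so the area term equals
$$\sum_{j=1}^n\Big[(p_j-\tilde p_j)A_j+\tilde p_j\big(s(A_j)+\operatorname{cl}(A_0)\big)-p_jA_0\Big].$$
By (2), adding $\Gamma(h)$ turns this into a non-negative combination of good functions.

Now fix $h$, and let $p_l,\tilde p_l$ be the increments of $A_l$ and $\operatorname{cl}(A_l)$. The columns of $S$ are $[A_{l-1},A_l)\times[A'_{l-1},A'_n)$, and $\operatorname{cl}(A'_n)=\tau$. So the negative of the area term equals
$$\sum_{l=1}^n\Big[(p_l-\tilde p_l)A'_{l-1}+\tilde p_l\big(s(A'_{l-1})+\tau\big)-p_lA'_n\Big].$$
Adding $\Gamma(h')$ gives a good function of $h'$. This proves the convexity and monotonicity claims.

If one argument moves by $\epsilon$ in $\|\cdot\|_\infty$, each of its running maxima moves by at most $\epsilon$. By the row or column description, the area changes by at most $4\epsilon$. The term $\Gamma$ changes by at most $4\epsilon+2\tau(k+2)\epsilon\le5\epsilon$.

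**(b), (c)** The terms $2\tau u(h_l)$ and $2\tau u(h'_l)$ contribute at most $2\mu(|h_j-g_j|+|h'_j-g'_j|)$ in (b), and nothing in (c). The rest of $\Phi$ depends only on $A$ and $A'$.

Project the coordinates $j-1,\dots,k$ of a quiet vector onto $[-\mu,\mu]$. This changes no $A_l$: either nothing moves, or both the old and the new values are at most $h_0$. So we may assume that these coordinates lie in $[-\mu,\mu]$. Since $h_n=1\ge\mu$, the rectangle $[A_0,A_n)\times[A'_0,A'_n)$ then does not depend on the coordinates $j,\dots,k$. We call these coordinates the tail.

Put $\iota(a)=\min\{l\ge1:h_l>a\}$, and define $\iota'$ from $h'$. A point $(a,b)$ of the rectangle lies in $S$ exactly when $\iota(a)\le\iota'(b)$. We claim that outside $[-\mu,\mu)^2$ this comparison does not depend on the tails.

The claim is clear if one of the two indices is at most $j-1$. Otherwise $a\ge h_{j-1}\ge-\mu$ and likewise $b\ge-\mu$, so one of $a,b$ is at least $\mu$. There are two possibilities for $a$, and the same two for $b$:

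- if $a<\mu$, then $\iota(a)\le k+\mu/\tau$;
- if $a\ge\mu$, then $\iota(a)>k+\mu/\tau$, and $\iota(a)$ is determined by the appended constants.

This proves the claim. Taking $\mu=\tau$ gives (c).

For (b), replacing $h_j$ by $g_j$ changes $\iota(a)$ only for $a$ between these two numbers. By the claim, the area changes by at most $2\mu|h_j-g_j|$. The same holds for the second argument.

**(d)** The vector $h^*$ gives $A^*_0=\dots=A^*_k=-1$ and $A^*_{k+l}=l\tau$. Every $h$ satisfies $A_j\ge A^*_j$ for all $j$. Consider
$$\Psi(A,A')=\sum_{1\le l\le j\le n}(A_l-A_{l-1})(A'_j-A'_{j-1})+2(A_0+A_n-A'_0-A'_n).$$
The affine function $\Psi(\cdot,A^*)$ has non-negative coefficients. The affine function $\Psi(A^*,\cdot)$ has non-positive coefficients, and its coefficient of $A'_k$ is $-(1+\tau)$. Comparing both with $\Psi(A^*,A^*)$ gives
$$\Psi(A,A^*)-\Psi(A^*,A')\ge A'_k+1\ge h'_k+1 .$$
The removed square has area $4\tau^2$. Moreover $D\ge0$ everywhere and $D(h^*)\le3k$. Passing from $\Psi$ to $\Phi$ therefore loses at most $4\tau^2+12k\tau<0.2$. ∎

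### 5.2. Proof of Lemma 2

**(a)** Since $|s(t)|\le|t|$, we have $W\ge1$. Since $s^2\in C^1$, also $W\in C^1$.

Consider a region where the set $J=\{l:|\langle v_l,x\rangle|>\tau\}$ and the corresponding signs are fixed. Put
$$H=(1+\tau)I-\sum_{l\in J}v_lv_l^\top,\qquad b=\tau\sum_{l\in J}\operatorname{sign}\langle v_l,x\rangle\,v_l .$$
Then $\frac\tau2I\preceq H\preceq(1+\tau)I$ and $\|b\|^2\le2k\tau^2$. On this region
$$W^2=\|H^{1/2}x+H^{-1/2}b\|^2+1-\tau^2|J|-b^\top H^{-1}b .$$
The constant term is at least $1-k\tau^2-4k\tau>0$. So $W$ is convex and $2$-Lipschitz on each region. On any line it is a $C^1$ function made of finitely many convex pieces, which proves (a).

**(b)** The vector $V^\top x^*=-2V^\top V\mathbf 1$ is within $\tau\sqrt k\le1$ of $-2\cdot\mathbf 1$, and $\|x^*\|^2\le5k$. As $x^*$ lies in the range of $V$, we have $\|V^\top x^*\|^2\ge(1-\tau/2)\|x^*\|^2$. Using $s(t)^2\ge t^2-2\tau|t|$, we get $W(x^*)^2\le1+7.5k\tau+6k\tau<4$.

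**(c)** For $x\in\{x_1,x_2\}$ and $l>i$, the hypotheses give $|\langle v_l,x\rangle|\le\theta_l(1+\|x^\perp\|)$. Also $\sum_{l\le i}\langle v_l,x\rangle^2\le(1+\tau)\|\Pi x\|^2$. Hence
$$W(x)^2\ge1+\|x^\perp\|^2-\tfrac14(1+\|x^\perp\|)^2\ge\tfrac14(1+\|x^\perp\|)^2 .$$
This gives the first bound, and also $\|x^\perp\|\le2W(x)$.

Write $W_a=W(x_a)$ and $s_a=s(\langle v_j,x_a\rangle)$. Then $\nabla_jW(x_a)=-s_ax_a^\perp/W_a$, whose norm is at most $2\theta_j\|x_a\|\le6\sqrt k$. Finally,
$$\frac{s_2x_2^\perp}{W_2}-\frac{s_1x_1^\perp}{W_1}=(s_2-s_1)\frac{x_2^\perp}{W_2}+\frac{s_1}{W_1}\Big(x_2^\perp-x_1^\perp+(W_1-W_2)\frac{x_2^\perp}{W_2}\Big).$$
Here $|s_2-s_1|\le2\theta_j\|x_2-x_1\|$, $|s_1|/W_1\le2\theta_j$ and $|W_1-W_2|\le2\|x_2-x_1\|$. The norm is therefore at most $(4+10)\theta_j\|x_2-x_1\|$. ∎

### 5.3. Proof of Lemma 3

Fix the learner's independent randomness. Given $v$, the observations have density
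$$p(y\mid v)=\prod_t\varphi\big(y_t-\chi_t(v;y_1,\dots,y_{t-1})\big),$$
where $\varphi$ is the standard Gaussian density. For fixed $y$ this function is bounded and Lipschitz in $v$. Its score exists almost surely and equals
$$Z=\nabla_v\ln p=\sum_t\eta_t\nabla\chi_t(v).$$

Given $v$, realize the $\eta_t$ as increments of a Brownian motion. Then $Z$ is the final value of a stochastic integral $Z_r$ whose integrand has norm at most $\ell_t$ on $[t-1,t)$. On that interval Itô's formula and Hölder's inequality give
$$\frac{\mathrm d}{\mathrm dr}\mathbb E\|Z_r\|^q\le\frac{q(q-1)}2\,\ell_t^2\,\big(\mathbb E\|Z_r\|^q\big)^{1-2/q}.$$
Thus $b:=(\mathbb E\|Z\|^q)^{1/q}\le\big(q\sum_t\ell_t^2\big)^{1/2}$.

Put $X=\langle v,w\rangle$. For fixed $y$ the vector $w$ is fixed. Apply Gaussian integration by parts in the direction $w$ to $X^{q-1}p(y\mid v)$, and then integrate over $y$:
$$d\,\mathbb EX^q=(q-1)\,\mathbb E\big[X^{q-2}\|w\|^2\big]+\mathbb E\big[X^{q-1}\langle Z,w\rangle\big].$$
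With $a=(\mathbb EX^q)^{1/q}$, Hölder's inequality yields $da^2\le q+ab$. Hence $a\le\sqrt{q/d}+b/d$. ∎

## 6. Conclusion

We have determined, up to logarithmic factors, the number of rounds needed for high-dimensional non-smooth saddle-point problems on Euclidean balls with a stochastic two-point oracle. The better of minibatching and a single machine is nearly optimal, although this is false for minimization.

Three questions remain. We do not know how far the exponent $10$ in the dimension requirement can be lowered. The proof uses fresh noise in every call, so it does not cover exact values of a deterministic function or repeated access to one realization. We have also not treated $l_1$ geometry.

# Appendix

## A. Upper bounds: proof of Theorem 2

Let $\gamma=\varepsilon/(4M)$, and let $f_\gamma$ be the average of $f$ over balls of radius $\gamma$ in $\mathbb R^{2d}$. On $Q$ it is convex–concave, $M$-Lipschitz and within $\varepsilon/4$ of $f$. Put $G=(\nabla_xf_\gamma,-\nabla_yf_\gamma)$. For $e=(e_x,e_y)$ uniform on the unit sphere, define
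$$g=\frac d\gamma\big(f_\delta(z+\gamma e,\xi)-f_\delta(z-\gamma e,\xi)\big)(e_x,-e_y).$$

For $\Delta=0$ we have $\mathbb Eg=G(z)$ and $\mathbb E\|g\|^2\le CdM^2$ [12]. The adversarial noise adds a vector of norm at most $2d\Delta/\gamma$. The mean of this vector has norm at most $\sqrt{2d}\,\Delta/\gamma\le6c\varepsilon/R$. So an average of $b$ independent copies of $g$ has bias at most $6c\varepsilon/R$ and second moment at most $G_b^2=CM^2(1+d/b)$.

Start at zero and make $t_0$ projected steps of size $\eta=R/(G_b\sqrt{t_0})$ with such averages $g_t$. For every $z\in Q$,
$$\sum_t\langle g_t,z_t-z\rangle\le\frac{R^2}\eta+\frac\eta2\sum_t\|g_t\|^2 .$$
The gap of the mean iterate for $f_\gamma$ is at most $\max_{z\in Q}t_0^{-1}\sum_t\langle G(z_t),z_t-z\rangle$. The centred parts of the $g_t$ are martingale differences, so they contribute at most $\sqrt2RG_b/\sqrt{t_0}$ in expectation. The bias contributes at most $18c\varepsilon$. Hence
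$$\mathbb E\operatorname{gap}\le CMR\sqrt{\frac{1+d/b}{t_0}}+18c\varepsilon+\frac\varepsilon2 .$$
Take $(t_0,b)=(N,KB)$ for the minibatch form and $(t_0,b)=(NK,1)$ for the single-machine form. ∎

## B. Proof of Theorem 1

### B.1. The instance

Let $m$ be the least positive integer with $2^m\ge100(Nm+1)$. Put $k=Nm+1$ and $\tau=2^{-m}$. Then
$$\frac1{200k}\le\tau\le\frac1{100k},\qquad k\le CN\ln(3N).$$
Let $q$ be the least even integer with $3^q\ge40kT$, so that $q\le C\Lambda$. Put
$$\nu=\frac\tau{4\sqrt q},\qquad\Sigma=\max\big\{1,\ 27000\sqrt{qK/d}\big\}.$$
Until the end of B.4 we assume, with a sufficiently large absolute constant $C_1$, that
$$d\ge C_1q^2k^5\max\{1,K/d\}.\tag{3}$$

Draw $v_1,\dots,v_k$ independently from $\mathcal N(0,I_d/d)$. Define
$$\phi(x)=\big(W(x)-3,\ \langle v_1,x\rangle,\dots,\langle v_k,x\rangle\big),$$
$$F_V(z,\xi)=\Phi\big(\phi(x)+\nu\omega,\ \phi(y)+\nu\omega'\big)+\Sigma\big(\langle\zeta,z\rangle+\zeta_0\big).$$
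Here $\xi$ consists of independent $\omega,\omega'\sim\mathcal N(0,I_{k+1})$, $\zeta\sim\mathcal N(0,I_{2d}/d)$ and $\zeta_0\sim\mathcal N(0,1)$. To define $W$ for every $V$, replace its radicand by $1$ when it is smaller than $1$. This never happens when $\|V\|^2\le1+\tau/2$.

The feasible balls have radius $3\sqrt k$, so all queried vectors have norm at most $6\sqrt k$. The actual instance $\bar F_V$ is $F_V$ with $\zeta$ replaced by $0$ whenever $\|\zeta\|>3$.

Suppose that $\|V^\top V-I\|\le\tau/2$. By Lemmas 1(a) and 2(a), every realization of $\bar F_V$ is convex–concave, with Lipschitz constant at most $18\sqrt2+3\Sigma\le30\Sigma$. Its mean differs from $\Phi(\phi(x),\phi(y))$ by at most $18\nu\sqrt{k+1}\le0.05$. Lemmas 1(d) and 2(b), with $h^*=\phi(x^*)$, give
$$\operatorname{gap}(\hat x,\hat y)\ge0.7+\langle v_k,\hat y\rangle.\tag{4}$$

### B.2. The truncated run

In the *truncated run*, calls in round $r$ are answered by $F_{V^{(r)}}$, where
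$$V^{(r)}=(v_1,\dots,v_{rm},0,\dots,0).$$
Its first $r$ rounds are independent of the vectors $v_l$ with $l>rm$. We will show that it coincides with the real run with probability at least $1/2$.

In round $r$ put $i=(r-1)m$, and use $\Pi$ and $\perp$ as in Lemma 2(c). Set
$$\theta_{i+l}=2^{-l}/32\quad(1\le l\le m),\qquad\theta_j=0\quad(j>i+m).$$
For a call $z_1=(x_1,y_1)$, $z_2=(x_2,y_2)$, let $\mathcal L=\operatorname{span}(x_1^\perp,x_2^\perp,y_1^\perp,y_2^\perp)$. The call is **regular** if $\|P_{\mathcal L}v_j\|\le\theta_j$ for all $i<j\le i+m$.

Let $\mathcal G$ be the event that all of the following hold:

- $\|V^\top V-I\|\le\tau/2$;
- in every round, $\|\Pi v_j\|\le\theta_j/(6\sqrt k)$ for $i<j\le i+m$;
- in every call, $\|\zeta\|\le3$, and all coordinates of $\nu\omega$ and $\nu\omega'$ lie in $[-\tau/2,\tau/2]$.

The singular values of $V$ are within $\sqrt{k/d}+t$ of $1$, except with probability $2\exp(-dt^2/2)$ [19]. Similarly, $\|\Pi v_j\|\le\sqrt{k/d}+t$ except with probability $\exp(-dt^2/2)$. By (3) and Gaussian tail bounds, each individual inequality in the list fails with probability at most $3^{-q}$. Thus
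$$\mathbb P(\mathcal G^c)\le\big(1+k+(2k+3)T\big)3^{-q}.\tag{5}$$

We will use the following fact twice.

**(Q)** *Suppose that the hypotheses of Lemma 2(c) hold for $V^{(r)}$ and a queried vector $x$, and that $\|h-\phi(x)\|_\infty\le\tau/2$, with $\phi$ computed from $V^{(r)}$. Then $h$ is $(i+l+1,\,2^{-l})$-quiet for $1\le l\le m$.*

Indeed, for $i+l\le p\le k$, Lemma 2(c) gives $|h_p|\le2^{-l}W(x)/16+\tau/2$. If $W(x)\le8$, this is at most $2^{-l}$. If $W(x)>8$, it is at most $W(x)-3-\tau/2\le h_0$.

### B.3. One machine in one round

**Lemma 4.** Fix a round $r$ of the truncated run, a machine, a number $t\le K$ and an index $i<j\le i+m$. Let $\mathcal E$ be the event that $\mathcal G$ holds, the machine's first $t-1$ calls in this round are regular, and its $t$-th call has $\|P_{\mathcal L}v_j\|>\theta_j$. Then $\mathbb P(\mathcal E)\le4\cdot3^{-q}$.

*Proof.* Condition on the seed, the oracle noise of earlier rounds, all $v_l$ with $l\ne j$, and $\Pi v_j$. This fixes the earlier rounds. The remaining vector $v=v_j^\perp$ has law $\mathcal N(0,I/d)$ on the orthogonal complement of $v_1,\dots,v_i$. We may assume that this round's bounds on $\Pi v_l$ in $\mathcal G$ hold. Below, $\phi$ is computed from $V^{(r)}$ and regarded as a function of $v$.

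*Step 1: a call as Gaussian observations.* Put $\epsilon_a=\Sigma(\langle\zeta,z_a\rangle+\zeta_0)$ for $a=1,2$. By Gaussian regression, $\epsilon_2=\alpha\epsilon_1+\varsigma\eta$. Here $\eta$ is standard Gaussian and independent of $\epsilon_1$, and $\alpha,\varsigma$ are determined by $z_1,z_2$. Since $\|z_1\|^2\le72k\le d$,
$$\varsigma^2=\Sigma^2\Big(\frac{\|z_2-z_1\|^2}d-\frac{\langle z_2-z_1,z_1\rangle^2/d^2}{1+\|z_1\|^2/d}\Big)\ge\frac{\Sigma^2\|z_2-z_1\|^2}{2d}.$$
Reveal to the machine, in this order,
$$\epsilon_1,\qquad\tilde h=\phi(x_1)+\nu\omega,\qquad\tilde h'=\phi(y_1)+\nu\omega',\qquad Y=\psi(v)+\varsigma\eta,$$
where, with $\tilde h$ and $\tilde h'$ held fixed,
$$\psi(v)=\Phi\big(\tilde h+\phi(x_2)-\phi(x_1),\ \tilde h'+\phi(y_2)-\phi(y_1)\big).$$
The two oracle answers are $\Phi(\tilde h,\tilde h')+\epsilon_1$ and $Y+\alpha\epsilon_1$. The variable $\epsilon_1$ can be generated from independent randomness. If $z_1=z_2$, the answers coincide and $Y$ is not needed.

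*Step 2: Lipschitz constants.* Let $\mathcal C$ be the set of values of $v$ for which $\|V^{(r)}\|^2\le1+\tau/2$ and the call is regular. It is compact, convex and determined before the call. Let $\mathcal C'\subseteq\mathcal C$ be the subset on which
$$\|\tilde h-\phi(x_1)\|_\infty\le\tau/2,\qquad\|\tilde h'-\phi(y_1)\|_\infty\le\tau/2 .$$
This subset is determined before $Y$ is revealed.

Only the coordinates $0$ and $j$ of $\phi(x_1)$ and $\phi(y_1)$ depend on $v$. By Lemma 2(c), these four functions are $6\sqrt k$-Lipschitz on $\mathcal C$.

Take $v,\bar v\in\mathcal C'$, and let $h,g$ be the corresponding first arguments of $\Phi$ in $\psi$. They differ only in the coordinates $0$ and $j$. By Lemma 2(c) and the convexity of $\mathcal C$,
$$|h_0-g_0|\le14\theta_j\|x_2-x_1\|\,\|v-\bar v\|,\qquad|h_j-g_j|\le\|x_2-x_1\|\,\|v-\bar v\|.$$
The same bounds hold for the second arguments, with $y$ in place of $x$. Fact (Q) applies to all four arguments.

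In each pair, raise the smaller coordinate $0$ to the larger one. This preserves quietness, and by Lemma 1(a) it changes $\Phi$ by at most $9$ times the increase. Now only coordinate $j$ differs, and there are two cases.

- If $j\ge i+2$, the vectors are $(j,64\theta_j)$-quiet. Lemma 1(b) gives slope $256\theta_j$.
- If $j=i+1$, Lemma 1(a) gives slope $9=576\theta_j$.

So the Lipschitz constant of $\psi$ on $\mathcal C'$ is at most
$$(126+576)\,\theta_j\big(\|x_2-x_1\|+\|y_2-y_1\|\big)\le1000\,\theta_j\|z_2-z_1\|.$$

*Step 3: extension.* Define a modified experiment for this machine. In each call, replace the four mean functions on $\mathcal C$, and $\psi$ on $\mathcal C'$, by extensions to the whole space with the same Lipschitz bounds. For a function $\chi$ with bound $\ell$ we use $\inf_{\bar v}\{\chi(\bar v)+\ell\|v-\bar v\|\}$, with the infimum over the relevant set. If that set is empty, we use zero. The machine's answers are computed from the observations as in Step 1.

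Drive both experiments with the same standardized Gaussian noises. On $\mathcal E$, the true $v$ lies in $\mathcal C'$ at each of the first $t-1$ calls. By induction the experiments agree on these calls, so they have the same $t$-th query.

Divide each observation by the standard deviation of its noise. The modified experiment then satisfies the hypotheses of Lemma 3, with
$$\Big(\sum\ell^2\Big)^{1/2}\le\sqrt K\Big(\frac{1500\,\theta_j\sqrt d}\Sigma+\frac{12\sqrt k}\nu\Big).$$
Let $w$ be a vector of the Gram–Schmidt basis of $\mathcal L$ at its $t$-th call. Lemma 3 gives
$$\big(\mathbb E\langle v,w\rangle^q\big)^{1/q}\le\sqrt{\frac qd}+\frac{1500\,\theta_j}\Sigma\sqrt{\frac{qK}d}+\frac{48q\sqrt{kK}}{\tau d}.$$
The middle term is at most $\theta_j/18$ by the choice of $\Sigma$. The other two are at most $\theta_j/18$ by (3), since $\theta_j\ge\tau/32$ and $\tau\ge1/(200k)$.

Markov's inequality now gives $\mathbb P(|\langle v,w\rangle|>\theta_j/2)\le3^{-q}$. The basis has at most four vectors, and the lemma follows. ∎

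### B.4. The bound on the number of rounds

Apply Lemma 4 to the first irregular call of each machine in each round. The probability that $\mathcal G$ holds and some call is irregular is at most $4mT\cdot3^{-q}$.

A vector $x$ queried in round $r$ of the truncated run is independent of $v_l$ for $l>rm$. By (3),
$$\mathbb P\big(|\langle v_l,x\rangle|>\tau/2\big)\le2\exp\Big(-\frac{d\tau^2}{288k}\Big)\le3^{-q}.$$
The same bound holds for $\langle v_k,\hat y\rangle$, where $\hat y$ is the output of the truncated run, because $k>Nm$. There are at most $4kT+1$ such inner products. Together with (5), the total failure probability is at most $20kT\cdot3^{-q}\le1/2$.

Suppose that no failure occurs. At a point queried in round $r$, compare the arguments of $\Phi$ computed from $V$ and from $V^{(r)}$.

- The values of $W$ agree, because $s(\langle v_l,x\rangle)=0$ for $l>rm$. So the coordinates $0,\dots,rm$ agree.
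- All later coordinates lie in $[-\tau,\tau]$.
- By (Q) with $l=m$ and the two previous points, all the arguments are $(rm+1,\tau)$-quiet.

By Lemma 1(c), and since $\|\zeta\|\le3$, the answers of $F_{V^{(r)}}$ and $\bar F_V$ agree. By induction the truncated run coincides with the real run on $\bar F_V$, and (4) gives $\operatorname{gap}\ge0.6$.

The gap is always non-negative. Hence there is a fixed $V$ with $\|V^\top V-I\|\le\tau/2$ for which the expected gap is at least $0.3$. The rescaled problem
$$f(z,\xi)=\frac{MR}{90\Sigma\sqrt k}\,\bar F_V\Big(\frac{3\sqrt k}Rz,\ \xi\Big)$$
satisfies Assumption 1. Therefore (3) implies $\varepsilon\ge MR/(300\Sigma\sqrt k)$, that is,
$$k\Sigma^2\ge\rho^2/300^2.\tag{6}$$

We now remove assumption (3). If (6) were false, then $k^5\max\{1,K/d\}\le(k\Sigma^2)^5\le\rho^{10}$. The hypothesis $d\ge C\rho^{10}\Lambda^2$ would then give (3), and hence (6), a contradiction. So (6) always holds.

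If $N\ge\rho^2$, the claimed bound on $N$ is immediate. Otherwise $k\le CN\ln\rho$. Since $\Sigma^2\le C\max\{1,K\Lambda/d\}$, the bound follows from (6).

### B.5. The bound on the number of calls

Take balls of radius $1$ and
$$f(z,\xi)=\langle av+\zeta,x\rangle,\qquad a=\tfrac1{50}\min\{1,\sqrt{d/T}\}.$$
Here $v\sim\mathcal N(0,I_d/d)$ is drawn once, and $\zeta\sim\mathcal N(0,I_d/d)$ is fresh in each call.

A call is determined by the components of $av+\zeta$ along two orthonormal vectors whose span contains $x_1,x_2$. After scaling, these are two observations as in Lemma 3, with $\ell=a\sqrt d$. Taking $q=2$ gives
$$\big(\mathbb E\langle v,\hat x\rangle^2\big)^{1/2}\le\sqrt{2/d}+2a\sqrt{T/d}\le0.05 .$$

Since $d\ge C\Lambda^2$, with probability at least $1/2$ we have $|\langle v,\hat x\rangle|\le1/4$, $\|v\|\in[1/2,2]$, and $\|\zeta\|\le3$ in all calls. On this event the gap is $a(\|v\|+\langle v,\hat x\rangle)\ge a/4$.

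Truncate $\zeta$ as before and fix a suitable $v$. This gives a $4$-Lipschitz instance with expected gap at least $a/8$. After rescaling, $a\le32/\rho$. For $\rho>1600$ this means $T\ge d\rho^2/1600^2$. ∎

## C. Minimization: proof of Proposition 1

It suffices to reach error $O(\varepsilon)$ when $d\ge\rho^2$, and then to divide $\varepsilon$ by a constant.

*Smoothing.* Put $\beta=d/\varepsilon$, $\lambda=\varepsilon/M^2$ and $\sigma^2=\lambda/\beta$. For $Z\sim\mathcal N(0,I_d)$ define
$$F(x)=-\beta^{-1}\ln\mathbb E\big[\exp(-\beta f(x+\sigma Z))\,\mathbf 1\{\|x+\sigma Z\|\le2R\}\big].$$
Let $\pi_x$ be the law on $B_2^d(2R)$ with density proportional to $\exp(-\beta f(w)-\|w-x\|^2/(2\sigma^2))$, and let $\bar w$ be its mean. Differentiation gives
$$\nabla F(x)=\frac{x-\bar w}\lambda,\qquad\nabla^2F(x)=\frac1\lambda\Big(I-\frac{\operatorname{Cov}\pi_x}{\sigma^2}\Big).$$
By Prékopa's theorem $F$ is convex. Hence $F$ is $\lambda^{-1}$-smooth and $\operatorname{Cov}\pi_x\preceq\sigma^2I$.

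For $\|x\|\le R$ we have $f(x)-\varepsilon/2\le F(x)\le f(x)+3\varepsilon$. The lower bound follows from a supporting hyperplane of $f$ at $x$. The upper bound follows by restricting the expectation to the event $\|\sigma Z\|\le2\varepsilon/M$, which has probability at least $3/4$.

*Local sampling.* We use [15, Theorem 2.3]. It treats a potential that is an average of convex $G$-Lipschitz functions plus a known $\mu$-strongly convex function on a convex set. Started at distance at most $D_0$ from the minimizer, the sampler reaches total variation distance $\delta_0$ with
$$O\Big(\frac{G^2}\mu\ln^2\frac{G^2(d/\mu+D_0^2)}{\delta_0}\Big)$$
evaluations in expectation. Its evaluations are differences of a freshly drawn function at two points, so they are two-point calls.

Here $G=\beta M$ and $\mu=\sigma^{-2}$, so $G^2/\mu=d$. Take $D_0=4R$ and $\delta_0=\sigma^2/(48R^2)$. The expected cost is $O(d\ln^2d)$.

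Each machine runs the sampler with twice this budget and restarts after an overrun. After $\lceil\log_2(1/\delta_0)\rceil$ failures it returns $x$. This takes $K=O(d\ln^3d)$ calls. The law of the result $w$ is at most twice the sampler's law plus a mass $\delta_0$. So for every unit vector $e$,
$$\mathbb E\langle w-\bar w,e\rangle^2\le2\sigma^2+48R^2\delta_0=3\sigma^2 .$$
The average of $(x-w)/\lambda$ over $B$ machines therefore estimates $\nabla F(x)$ with bias at most $\sqrt3M/\sqrt d$. Its mean square error is at most $3M^2(1/B+1/d)$.

*Acceleration.* Run the method AC-SA [17] on $F$ over $B_2^d(R)$, one step per round, with step sizes $\gamma_t=(t+1)\lambda/4$. For arbitrary gradient errors $\epsilon_t$, its analysis gives the pathwise bound
$$\frac{\lambda N^2}8\big(F(\hat x)-F(x_*)\big)\le2R^2+\sum_{t=1}^N\big(\gamma_t\langle\epsilon_t,x_*-x_t\rangle+\gamma_t^2\|\epsilon_t\|^2\big).$$
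Here $x_*$ minimizes $F$ on the ball, and the feasible point $x_t$ is determined before round $t$. Taking expectations,
$$\mathbb EF(\hat x)-F(x_*)\le C\Big(\frac{R^2}{\lambda N^2}+\frac{MR}{\sqrt d}+\lambda NM^2\Big(\frac1B+\frac1d\Big)\Big).$$
For $N=B=\lceil\rho\rceil$ and $d\ge\rho^2$, the right side is $O(\varepsilon)$. Since $|F-f|\le3\varepsilon$ on the ball, the proposition follows. ∎
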